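# Learning from Imperfect Human Feedback: A Short Proof via a Moving Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Yao, Liu and Xu study continuous dueling bandits with a strongly concave utility and a corruption of size $O(t^{\rho-1})$ in round $t$. Their main algorithmic theorem states that the mirror descent algorithm RoSMID has regret $\tilde O(d\max\{\sqrt T,T^\rho\})$. This paper gives a short proof of that theorem, for the same algorithm, learning rate and assumptions. We charge the corruption to the Bregman divergence that mirror descent already tracks, and control the growth of this divergence by letting the comparator drift toward the iterates. The argument needs no iterative refinement of the regret and no bound on the Hessian of the barrier. Its one-round inequality also gives regret $O(d(\sqrt T+C)\log T)$ under arbitrary corruption with a known budget $C$.

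## 1 Introduction

A system that learns from people often sees only which of two options they prefer. Dueling bandits (Yue and Joachims, 2009) model this situation, and Kumagai (2017) obtained $\tilde O(\sqrt T)$ regret for continuous actions and smooth, strongly concave utilities. Cheng et al. (2025) added an imperfect user, whose perceived utility difference may be shifted adversarially by $O(t^{\rho-1})$ in round $t$. They call the problem Learning from Imperfect Human Feedback (LIHF). Their upper bound, the second theorem of their paper, says that a slowed version of Kumagai's algorithm has regret $\tilde O(d\max\{\sqrt T,T^\rho\})$. This theorem is our subject. Their lower bound is a separate result, which we do not revisit.

The original proof imports Kumagai's analysis and bounds the additional error in terms of the regret itself. It then uses Abel summation and an induction to improve the regret exponent infinitely many times. Its "Feedback Error" lemma also involves $\sup_a\lambda_{\max}(\nabla^2\mathcal R(a))$, where $\mathcal R$ is the algorithm's barrier. This supremum is infinite, because a function with bounded Hessian cannot diverge at the boundary of a bounded convex set. A complete proof must therefore also handle iterates near the boundary.

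**Our Approach and Contributions.** We prove the theorem from two textbook facts about self-concordant functions and two observations.

1. The corruption costs a small multiple of the local distance from the iterate to the comparator. Half of this distance is at most their Bregman divergence plus $1/4$. So the main effect of corruption is to multiply the usual potential by a factor $1+\varepsilon_t$.
2. A Bregman divergence is convex in its first argument. Moving the comparator slightly toward the iterate therefore divides the potential by a factor $1+\beta$, which offsets that growth.

Together they give one scalar recursion, from which the theorem follows. The comparator appears only in the analysis, so the algorithm is unchanged. We use no lemma of Cheng et al. or Kumagai, and no convexity property of the winning probability.

**Comparisons with Related Works.** The algorithm descends from Flaxman et al. (2005), Abernethy et al. (2008) and Hazan and Levy (2014), and the uncorrupted part of our calculation is standard in that line of work. Like Lu et al. (2026), who study uncorrupted duels, we apply the divergence theorem first and then treat the nonlinearity of the link as a Euclidean bias.

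Both observations have precedents. In linear bandits, Lee et al. (2020) pay for a local-norm error with a Bregman divergence, which they gain by increasing the learning rate. Zimmert and Lattimore (2022) use a related inequality. Z. Cheng et al. (2026) meet the same boundary difficulty for perturbed convex losses and address it by shrinking the domain. These works build the remedy into the algorithm, whereas our algorithm is prescribed. Comparators that average the optimum with past iterates come from the last-iterate analysis of Zamani and Glineur (2023), extended to mirror descent by Liu and Zhou (2024). We use their device to absorb corruption.

## 2 The Problem of Dueling with Imperfect Feedback

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. The symbol $\mathbb E_t$ denotes expectation given the history before round $t$. A quantity determined by that history is called *predictable*.

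**Basics of the Model.** The assumptions are those of Cheng et al. (2025).

1. The action set $\mathcal A\subset\mathbb R^d$ is compact and convex, has nonempty interior, and lies in a ball of radius $R$.
2. The utility $\mu$ is twice differentiable, $L^\mu$-Lipschitz, $\alpha$-strongly concave and $\kappa$-smooth. Its maximizer $a^*$ may lie on the boundary. We put $R^\mu=\max\mu-\min\mu$.
3. The link $\sigma:\mathbb R\to[0,1]$ is smooth, is concave on $[0,\infty)$, and satisfies $\sigma(-x)=1-\sigma(x)$ and $|\sigma''|\le R_2^\sigma$.

Put $L=\sigma'(0)$. The third assumption gives $0\le\sigma'\le L$, and hence $\sigma(x)\le\frac12+Lx$ for $x\ge0$.

In round $t$ the learner presents $a_t,a_t'\in\mathcal A$. An adversary who sees both actions and the history chooses a corruption $c_t$. The learner then observes a bit $F_t$, indicating that $a_t$ wins, with conditional mean $\sigma(\mu(a_t)-\mu(a_t')+c_t)$.

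**Definition 1 ($\rho$-LIHF).** For $\rho\in[0,1]$, an instance is a $\rho$-LIHF problem if $|c_t|\le C_\kappa t^{\rho-1}$ for some constant $C_\kappa$ and all $t\le T$.

**Learning Goal.** The learner seeks to minimize
$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big[\sigma\big(\mu(a^*)-\mu(a_t)\big)+\sigma\big(\mu(a^*)-\mu(a_t')\big)-1\Big].
$$
Each summand lies in $[0,1]$.

**Self-Concordance.** A convex $C^3$ function $\psi$ on $\operatorname{int}\mathcal A$ is *self-concordant* if it tends to infinity at the boundary and satisfies
$$|\nabla^3\psi(x)[h,h,h]|\le2\big(h^\top\nabla^2\psi(x)h\big)^{3/2}.$$
Adding a convex quadratic preserves this property. The function is *$\nu$-self-concordant* if also $\langle\nabla\psi(x),h\rangle^2\le\nu\,h^\top\nabla^2\psi(x)h$. Its Bregman divergence is
$$D_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle.$$

We use two standard facts (Nesterov, 2004, Theorems 4.1.5 and 4.1.7). Let $\psi$ be self-concordant, let $x\in\operatorname{int}\mathcal A$, and put $r=\|\nabla^2\psi(x)^{1/2}(y-x)\|$.

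- **(F1)** If $r<1$, then $y\in\operatorname{int}\mathcal A$.
- **(F2)** If $y\in\operatorname{int}\mathcal A$, then $D_\psi(y,x)\ge r-\log(1+r)$.

## 3 A Short Regret Analysis of RoSMID

> **Algorithm 1: RoSMID** (Cheng et al., 2025)
>
> **Input:** a $\nu$-self-concordant function $\mathcal R$, constants $0<\lambda\le L\alpha/2$ and $\phi\ge0$, and the learning rate $\eta=\sqrt{\log T}/(dT^p)$, where $p=\max\{\frac12,\rho\}$.
>
> Start at $a_1=\arg\min\mathcal R$. For $t=1,\dots,T$:
>
> 1. Let $\mathcal R_t(a)=\mathcal R(a)+\frac{\lambda\eta}{2}\sum_{i=1}^t\|a-a_i\|^2+\phi\|a\|^2$ and $H_t=\nabla^2\mathcal R_t(a_t)$.
> 2. Draw $u_t$ uniformly from the unit sphere, present $a_t$ and $a_t'=a_t+H_t^{-1/2}u_t$, and observe $F_t$.
> 3. Let $\hat g_t=dF_tH_t^{1/2}u_t$, and define $a_{t+1}$ by $\nabla\mathcal R_t(a_{t+1})=\nabla\mathcal R_t(a_t)-\eta\hat g_t$.

We orient the bit $F_t$ as in the gradient computation of Cheng et al. Their analysis takes $\lambda\le l_1^\sigma\alpha/2$, where $l_1^\sigma\le L$ is a lower bound on $\sigma'$, and takes $\phi$ sufficiently large. Our parameter ranges contain theirs.

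The algorithm is well defined. Since $H_t\succ\nabla^2\mathcal R(a_t)$, (F1) places $a_t+H_t^{-1/2}v$ in $\operatorname{int}\mathcal A$ whenever $\|v\|\le1$. Since $\mathcal R_t$ is strictly convex and diverges at the boundary, its gradient is a bijection from $\operatorname{int}\mathcal A$ to $\mathbb R^d$.

**Theorem 1.** *For every $\rho$-LIHF problem and every $T\ge2$, RoSMID satisfies*
$$
\mathrm{Reg}_T=O\Big((d+\log T)\sqrt{\log T}\;T^p\Big)=\tilde O\big(d\max\{\sqrt T,T^\rho\}\big).
$$

As in the original theorem, hidden constants depend on the model constants and on $\nu,\lambda,\phi$, and the dependence on $\nu$ is linear. They have no further dependence on $d$, $T$ or $\rho$.

The proof uses the following notation. Let $D_t=D_{\mathcal R_t}$, with $\mathcal R_0=\mathcal R+\phi\|\cdot\|^2$, and put
$$
f(a)=L\big(\mu(a^*)-\mu(a)\big),\qquad P_t(a)=\sigma\big(\mu(a_t)-\mu(a)\big),\qquad K=L\kappa+R_2^\sigma(L^\mu)^2 .
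$$
The loss $f$ is nonnegative and $2\lambda$-strongly convex. By the chain rule, $f$ and $P_t$ have $K$-Lipschitz gradients, and $\nabla P_t(a_t)=\nabla f(a_t)$.

The regret in round $t$ is at most $f(a_t)+f(a_t')$. Since $\mathbb E_tu_t=0$ and $H_t\succeq\lambda\eta tI$, smoothness gives $\mathbb E_tf(a_t')\le f(a_t)+K/(2\lambda\eta t)$. Therefore
$$
\mathrm{Reg}_T\le2\sum_{t=1}^T\mathbb Ef(a_t)+\frac{K(1+\log T)}{2\lambda\eta}.\tag{1}
$$
We bound the remaining sum in two steps.

**Step 1: charging the corruption to the Bregman divergence**

For $0\le s\le\frac12$ we have $\max_{r\ge0}\{sr-r+\log(1+r)\}=-s-\log(1-s)\le s^2$. So (F2) gives
$$
s\,\|H_t^{1/2}(y-a_t)\|\le D_t(y,a_t)+s^2\qquad\big(y\in\operatorname{int}\mathcal A,\ 0\le s\le\tfrac12\big).\tag{2}
$$
This inequality will control both the sampling noise and the corruption. Let
$$\xi_t=\sigma\big(\mu(a_t)-\mu(a_t')+c_t\big)-P_t(a_t')$$
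be the change in winning probability caused by corruption. Note that $|\xi_t|\le\min\{1,L|c_t|\}$.

**Lemma 1 (One-Round Inequality).** *Run Algorithm 1 with any learning rate $0<\eta\le1/(2d)$. Let $z\in\operatorname{int}\mathcal A$ and $\varepsilon_t$ be predictable, with $2\eta d\,\|\mathbb E_t[\xi_tu_t]\|\le\varepsilon_t\le\frac12$. Then*
$$
\eta\big(f(a_t)-f(z)\big)\le(1+\varepsilon_t)D_{t-1}(z,a_t)-\mathbb E_tD_t(z,a_{t+1})+e_t,
$$
*where $e_t=\eta^2d^2+K^2/(\lambda^2t)+\varepsilon_t/4$.*

*Proof.* Put $h=a_t-z$. The update rule and the definition of $D_t$ give
$$
\eta\langle\hat g_t,a_{t+1}-z\rangle=D_t(z,a_t)-D_t(z,a_{t+1})-D_t(a_{t+1},a_t).
$$
Since $\|H_t^{-1/2}\hat g_t\|\le d$, inequality (2) with $s=\eta d$ gives $\eta\langle\hat g_t,a_t-a_{t+1}\rangle\le D_t(a_{t+1},a_t)+\eta^2d^2$. Adding the two,
$$
\eta\langle\hat g_t,h\rangle\le D_t(z,a_t)-D_t(z,a_{t+1})+\eta^2d^2.\tag{3}
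$$

Let $v$ be uniform on the unit ball. For a $C^1$ function $q$, the divergence theorem gives $d\,\mathbb E[q(u_t)u_t]=\mathbb E\nabla q(v)$. Applying this conditionally to $q(v)=P_t(a_t+H_t^{-1/2}v)$ yields
$$
\mathbb E_t\hat g_t=\mathbb E_v\nabla P_t\big(a_t+H_t^{-1/2}v\big)+dH_t^{1/2}\,\mathbb E_t[\xi_tu_t].
$$
The first term is within Euclidean distance $K/\sqrt{\lambda\eta t}$ of $\nabla P_t(a_t)=\nabla f(a_t)$. Hence
$$
\eta\langle\mathbb E_t\hat g_t,h\rangle\ge\eta\langle\nabla f(a_t),h\rangle-\frac{\eta K\|h\|}{\sqrt{\lambda\eta t}}-\frac{\varepsilon_t}{2}\|H_t^{1/2}h\|.
$$
We bound the three terms by strong convexity, AM–GM, and (2) with $s=\frac12$, respectively:
$$
\begin{aligned}
\langle\nabla f(a_t),h\rangle&\ge f(a_t)-f(z)+\lambda\|h\|^2,\\
\frac{\eta K\|h\|}{\sqrt{\lambda\eta t}}&\le\frac{\lambda\eta}{4}\|h\|^2+\frac{K^2}{\lambda^2t},\\
\frac{\varepsilon_t}{2}\|H_t^{1/2}h\|&\le\varepsilon_tD_t(z,a_t)+\frac{\varepsilon_t}{4}.
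\end{aligned}\tag{4}
$$
Combining these with the conditional expectation of (3),
$$
\eta\big(f(a_t)-f(z)\big)+\tfrac34\lambda\eta\|h\|^2\le(1+\varepsilon_t)D_t(z,a_t)-\mathbb E_tD_t(z,a_{t+1})+e_t .
$$
The lemma follows because $D_t(z,a_t)=D_{t-1}(z,a_t)+\frac12\lambda\eta\|h\|^2$ and $\frac12(1+\varepsilon_t)\le\frac34$. ∎

**Step 2: summing against a moving comparator**

*Proof of Theorem 1.* Put $B=LC_\kappa\sqrt{(\log T)/d}$. We may assume $T\ge\max\{9,16B^2\}$, since otherwise $\mathrm{Reg}_T\le T$ suffices. Then $\eta d\le\frac12$.

Every unit vector $w$ satisfies $\mathbb E|\langle u_t,w\rangle|\le(\mathbb E\langle u_t,w\rangle^2)^{1/2}=d^{-1/2}$. As $|\xi_t|\le LC_\kappa t^{p-1}$ and $p\ge\frac12$,
$$
2\eta d\,\|\mathbb E_t[\xi_tu_t]\|\le\frac{2B}{t}\Big(\frac tT\Big)^p\le\frac{2B}{\sqrt{tT}}=:\varepsilon_t\le\frac12 .
$$
Set $\beta=(1+4B^2)/T$ and $\delta_t=(\varepsilon_t-\beta)_+$. For every $n$,
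$$\sum_{t\le n}\varepsilon_t\le4B\sqrt{n/T}\le1+\beta n.$$
The rounds with $\varepsilon_t>\beta$ form an initial segment, so $\sum_t\delta_t\le1$.

Define predictable interior points and two nonnegative potentials by
$$
z_0=\frac1Ta_1+\Big(1-\frac1T\Big)a^*,\qquad z_t=\frac{z_{t-1}+\beta a_t}{1+\beta},
$$
$$
X_t=\mathbb ED_t(z_t,a_{t+1}),\qquad Y_t=\frac\eta\beta\,\mathbb Ef(z_t).
$$
Convexity of $f$ and of $D_{t-1}(\cdot,a_t)$ gives
$$
f(z_t)-f(z_{t-1})\le\beta\big(f(a_t)-f(z_t)\big),\qquad D_{t-1}(z_t,a_t)\le\frac{D_{t-1}(z_{t-1},a_t)}{1+\beta}.
$$
Since $(1+\varepsilon_t)/(1+\beta)\le1+\delta_t$, Lemma 1 with $z=z_t$ yields
$$
Y_t-Y_{t-1}\;\le\;\eta\,\mathbb Ef(a_t)-\beta Y_t\;\le\;(1+\delta_t)X_{t-1}-X_t+e_t.\tag{5}
$$

Let $M=X_0+Y_0+\sum_{t\le T}e_t$. The outer members of (5) give
$$X_t+Y_t\le(1+\delta_t)(X_{t-1}+Y_{t-1})+e_t.$$
As $\prod_t(1+\delta_t)\le\exp(1)<3$, we obtain $X_t+Y_t\le3M$ for all $t\le T$. Now sum the second inequality of (5):
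$$
\eta\sum_{t=1}^T\mathbb Ef(a_t)\le\beta\sum_{t=1}^TY_t+\sum_{t=1}^T\delta_tX_{t-1}+M\le(3\beta T+4)M=(7+12B^2)M.\tag{6}
$$

It remains to check that $M=O(\log T)$. The inequality defining $\nu$ says exactly that $\exp(-\mathcal R/\nu)$ is concave. This function extends continuously by zero to the boundary, so its value at $z_0$ is at least $1/T$ times its value at $a_1$. Thus $\mathcal R(z_0)-\mathcal R(a_1)\le\nu\log T$. Using also $\nabla\mathcal R(a_1)=0$ and $f(z_0)\le LR^\mu/T$, we get
$$
X_0\le\nu\log T+4\phi R^2,\qquad Y_0\le LR^\mu,\qquad\sum_{t=1}^Te_t\le\log T+\frac{K^2}{\lambda^2}(1+\log T)+B .
$$
So $M=O(\log T)$, and (1) and (6) give
$$
\mathrm{Reg}_T=O\Big(\frac{(1+B^2)\log T}{\eta}\Big)=O\Big((d+\log T)\sqrt{\log T}\;T^p\Big).\qquad∎
$$

**Remark (Logarithmic Factors).** Cheng et al. state their theorem in $\tilde O$ form. Their appendix displays $O(d\sqrt{\log T}\,T^p)$, with the infinite Hessian supremum inside the constant. Theorem 1 has this order when $d\ge\log T$, and has at most one more logarithm otherwise.

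If one grants a bound $\nabla^2\mathcal R(a_t)\preceq\Lambda I$ along the trajectory, as their calculation requires, Step 1 alone recovers their displayed order. Fix $z=z_0$ and replace the last line of (4) by
$$
\frac{\varepsilon_t}{2}\|H_t^{1/2}h\|\le\varepsilon_tR\sqrt{\Lambda+2\phi}+\frac{\lambda\eta}{4}\|h\|^2+\frac{t\varepsilon_t^2}{4}.
$$
The divergences then telescope exactly. Since $\sum_t\varepsilon_t\le4B$ and $\sum_tt\varepsilon_t^2=4B^2$, we get $\mathrm{Reg}_T=O(\eta^{-1}\log T)$.

### 3.1 A Further Application of the One-Round Inequality

Lemma 1 does not require the corruption to decay. In their conclusion, Cheng et al. ask for regret $\tilde O(d\sqrt T+dT^\rho)$ under arbitrary corruption of total size $O(T^\rho)$. When this budget is known, retuning the learning rate is enough.

**Proposition 1 (Arbitrary Corruption with a Known Budget).** *Suppose that $\sum_{t\le T}|c_t|\le C$ almost surely. For $T\ge2$, Algorithm 1 with $\eta=1/\big(8d(\sqrt T+LC)\big)$ satisfies*
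$$\mathrm{Reg}_T=O\big(d(\sqrt T+C)\log T\big).$$

The proof uses a fixed comparator and is given in Appendix A.

## 4 Conclusion

The regret guarantee of RoSMID follows from a one-round inequality summed against a slowly moving comparator. The same bound on local distances handles sampling noise and corruption, however close the iterates come to the boundary. The decay of the corruption is used only to bound the factors $\varepsilon_t$, and a known total budget can replace it after retuning. We leave open whether the factor $d+\log T$ in Theorem 1 can be reduced to $d$ at the prescribed learning rate.

## Appendix A: Proof for Proposition 1

Put $m_t=\mathbb E_t|\xi_t|$ and $\varepsilon_t=2\eta d\,m_t$. The hypotheses of Lemma 1 hold, because $m_t\le1$ and $\eta d\le\frac18$.

We first reduce to the case where $\sum_t\varepsilon_t$ is surely bounded. Since $\exp(-x)\le1-x/2$ on $[0,1]$, we have $\mathbb E_t\exp(m_t/2-|\xi_t|)\le1$. Hence $\mathbb E\exp\big(\sum_t(m_t/2-|\xi_t|)\big)\le1$. As $\sum_t|\xi_t|\le LC$, Markov's inequality gives
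$$
\mathbb P\Big(\sum_{t\le T}m_t>2LC+2\log T\Big)\le\frac1T .
$$
Switch the corruption off from the first round $t$ in which $m_1+\dots+m_t$ would exceed this threshold. This rule is predictable. Under the natural coupling it changes the run with probability at most $1/T$, so it changes $\mathrm{Reg}_T$ by at most $1$. For the modified adversary,
$$\sum_t\varepsilon_t\le4\eta d(LC+\log T)\le\tfrac12 .$$

Following Robbins and Siegmund (1971), use the predictable weights $w_t=\prod_{s\le t}(1+\varepsilon_s)^{-1}\in[\frac12,1]$. Apply Lemma 1 with $z=z_0$, multiply by $w_t$, take expectations and sum. Since $w_t(1+\varepsilon_t)=w_{t-1}$, the divergences telescope, leaving
$$
\frac\eta2\sum_{t=1}^T\mathbb Ef(a_t)\le\eta Tf(z_0)+D_0(z_0,a_1)+\mathbb E\sum_{t=1}^Te_t=O(\log T).
$$
The last estimate uses $\eta^2d^2T\le1$ and the bounds on $f(z_0)$ and $D_0(z_0,a_1)$ from Step 2. Inequality (1) holds for every learning rate, so $\mathrm{Reg}_T=O(\eta^{-1}\log T)=O\big(d(\sqrt T+C)\log T\big)$. ∎
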